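# ON THE EMPIRICAL D.F. OF GAUSSIAN PROCESSES WITH POWER-LAW SPECTRUM AND A SMOOTHNESS THRESHOLD FOR KIEFER'S THEOREMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and preliminaries

Let $X=(X(t),\,t\in T)$ be a real random function, and let $X_1,X_2,\dots$ be independent copies of it. For $f:T\to R$ put
$$A_f=\{x:\ x(t)\le f(t)\text{ for all }t\in T\}.$$
The distribution function (d.f.) of $X$ is $F(f)=P\{X\in A_f\}$, and the empirical d.f. $S_n(f)$ is the proportion of $X_1,\dots,X_n$ lying in $A_f$. Write $D_n=\sup_f|S_n(f)-F(f)|$. If $T$ has $m$ points, these are the usual notions for vectors in $R^m$.

For finite $m$, Kiefer [7] proved that, for all $\varepsilon>0$, $F$, $n$ and $r\ge0$,
$$P\{n^{1/2}D_n\ge r\}\le c(\varepsilon,m)e^{-(2-\varepsilon)r^2},\tag{1.1}$$
and deduced that, for continuous $F$, almost surely (a.s.)
$$\limsup_{n\to\infty}\ n^{1/2}D_n/(2^{-1}\log\log n)^{1/2}=1.\tag{1.2}$$
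The dependence on $r$ is now well understood: the factor $e^{\varepsilon r^2}$ can be replaced by a polynomial (see Adler and Brown [1] and Talagrand [13]). Vapnik–Chervonenkis theory [14] gives $n^{1/2}ED_n\le Cm^{1/2}$.

Neither the exponent in (1.1) nor the limit in (1.2) involves $m$, so one may ask how far the restriction to finite $m$ can be removed. Some dependence among the coordinates is necessary. For infinitely many independent, continuously distributed coordinates, the choice $f=\max_iX_i$ shows that $D_n=1$. For random functions, $F$ and $S_n$ underlie the half-region depth of López-Pintado and Romo [9]. The closest earlier work is that of Kuelbs and Zinn [8] on this depth. They obtain consistency, $n^{-1/2}$ rates and sub-Gaussian tails, with $f$ confined to families satisfying compactness conditions. We know of no determination of the order of the unrestricted supremum $D_n$, even for Brownian motion.

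We consider a centered stationary Gaussian process $X$ on $R$ with continuous paths and covariance $\int e^{i\lambda t}w(\lambda)\,d\lambda$. *Throughout the paper we assume that, for some positive $H,w_1,w_2$,*
$$w_1(1+|\lambda|)^{-1-2H}\le w(\lambda)\le w_2(1+|\lambda|)^{-1-2H}.\tag{1.3}$$
This covers the Ornstein–Uhlenbeck process ($H=1/2$) and all Matérn processes. The paths are continuously differentiable exactly when $H>1$. Let $D_{n,m}$ denote $D_n$ for $T=T_m=\{1/m,2/m,\dots,1\}$, and let $D_{n,\infty}$ denote $D_n$ for $T=[0,1]$. Put
$$a_{n,m}=n^{1/2}ED_{n,m}.$$
The letters $c,C$ stand for positive constants which depend only on $w$ and on any parameters shown as subscripts. They may change from line to line.

Our main result is the following.

**THEOREM 1.** *Assume (1.3), and let $n\ge1$ and $1\le m\le\infty$.*

(a) *If $H<1$, then*
$$c\min(m,n^{1/(1+H)})^{(1-H)/2}\le a_{n,m}\le C\min(m,n^{1/(1+H)})^{(1-H)/2}.$$

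(b) *If $H=1$, then*
$$c\,[\log(2\min(m,n))]^{1/2}\le a_{n,m}\le C\,[\log(2\min(m,n))]^{5/4}.$$

(c) *If $H>1$, then $c\le a_{n,m}\le C$.*

It follows that, within the class (1.3), Kiefer's theorems extend to $m=\infty$ if and only if the paths are continuously differentiable.

**THEOREM 2.** *Assume (1.3), and let $D_n=D_{n,\infty}$.*

(a) *If $H>1$, then (1.1) holds with a constant depending only on $\varepsilon$ and $w$, and (1.2) holds.*

(b) *If $H\le1$, then $n^{1/2}D_n\to\infty$ in probability, and the upper limit in (1.2) is a.s. infinite.*

(c) *If $H<1$, then a.s. $D_n/ED_n\to1$, and so $c\le n^{H/(1+H)}D_n\le C$ for all large $n$.*

For example, Brownian motion on $[a,b]$, $0<a<b$, becomes an Ornstein–Uhlenbeck process on $[0,1]$ after a change of time and multiplication by a positive function. Neither operation affects $D_n$. Thus *the empirical d.f. of Brownian paths on $[a,b]$ converges a.s. at the exact rate $n^{-1/3}$.* If the paths are observed at $m$ geometrically spaced times across the interval, the expected error has order $m^{1/4}n^{-1/2}$ until $m$ reaches $n^{2/3}$.

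To deduce Theorem 2, note that changing one observation changes $nD_n$ by at most 1. The bounded differences method [10] gives $Ee^{\theta n(D_n-ED_n)}\le e^{n\theta^2/8}$ for real $\theta$. Hence, for $m\le\infty$ and $r\ge0$,
$$P\{\pm(n^{1/2}D_{n,m}-a_{n,m})\ge r\}\le e^{-2r^2}.\tag{1.4}$$
With Theorem 1 this gives the first assertions of (a) and (b). The Borel–Cantelli lemma gives (c) on taking $r^2=\log n$, and the rest of (b) on taking $n=2^k$, $r^2=\log k$. Finally let $H>1$. Since $kD_k$ is a submartingale, Doob's inequality gives
$$P\{\max_{k\le n}kD_k\ge n^{1/2}(C+r)\}\le e^{-2r^2}.$$
Taking $n=\lceil\beta^j\rceil$ and $2r^2=\beta\log\log n$, with $\beta>1$ arbitrary, shows that the upper limit in (1.2) is at most 1. The law of the iterated logarithm for the events $\{X_i(1)\le0\}$ shows that it is at least 1.

Theorem 1 also determines how fast Kiefer's constant must grow for these vectors. For $0<\varepsilon<2$, let $c^*(\varepsilon,m)$ be the least constant for which $D_{n,m}$ satisfies (1.1), and let $a=\sup_na_{n,m}$. The two halves of (1.4) give
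$$(2-\varepsilon)(a-1)_+^2-\log2\le\log c^*(\varepsilon,m)\le4a^2/\varepsilon.$$
So for $H<1$ and fixed $\varepsilon$, $\log c^*(\varepsilon,m)$ has exact order $m^{1-H}$ as $m\to\infty$. We do not determine the correct power of the logarithm when $H=1$, nor whether $n^{H/(1+H)}D_{n,\infty}$ converges when $H<1$.

Both bounds in Theorem 1(a) rest on Lemma 3, which limits ties between distant maxima of $X-f$ *uniformly in $f$*. This lemma removes the factor $(\log h^{-1})^{1/2}$ that enters when a maximum is approximated at mesh $h$ through the modulus of continuity, as in [2]. Its proof uses the Gaussian rotation of Maurey and Pisier [11], and follows a maximizer under resampling, in the spirit of Chatterjee [4]. Raising a boundary by bumps chosen from the data, at one scale or at many, is a device of Bakhvalov, Schmidt and Dudley for sets in Euclidean space; see [5]. The difficulty here is that the sets lie in path space, where bumps at different times compete for the same paths. Lemmas 6 and 7 deal with this. The use of an independent constant summand in (1.6) is as in [8].

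We begin with three preliminaries. First,
$$D_{n,\infty}=\sup_{m<\infty}D_{n,m}=\lim_mD_{n,m!},$$
the limit being monotone. Indeed, an orthant on $T_m$ is an increasing limit of sets $A_f$ with $f$ defined on $[0,1]$. Conversely, by the Lindelöf property of $C[0,1]$, each $A_f$ is a decreasing limit of orthants involving finitely many times. In such an orthant we can raise the levels slightly and then move the times to nearby positive rationals, leaving $S_n$ unchanged and changing $F$ arbitrarily little. Thus $D_{n,\infty}$ is measurable, and *it suffices to prove Theorem 1 for finite $m$.*

Second, let $u(t)=\int e^{i\lambda t}\hat u(\lambda)\,d\lambda$ be real, smooth and of compact support. The spectral representation provides a variable $\xi(u)$ in the closed linear span of $X$, linear in $u$, with
$$E\,\xi(u)X(t)=u(t),\qquad E\,\xi(u)^2=\int|\hat u|^2w^{-1}\,d\lambda.\tag{1.5}$$
For $u\ne0$, the variable $Z_u=\xi(u)/E\xi(u)^2$ is independent of $X-Z_uu$. Choosing $u=1$ on $[0,1]$, we can write $X=Z+X^\circ$ there, where $Z$ is a nondegenerate normal variable independent of $X^\circ$. For finite $T\subset[0,1]$ put $M_f=\max_T(X-f)$ and $M_f^\circ=M_f-Z$. If $R\ge0$ is a function of $X^\circ$, for instance a function of the increments of $X$ on $[0,1]$, then conditioning on $X^\circ$ gives
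$$P\{0<M_f\le R\}\le C\,ER.\tag{1.6}$$

Third, say that a centered stationary Gaussian process $V$ has *scale* $h\le1$ if its spectral measure is carried by $[-1/h,1/h]$ and has mass at most $Ch^{2H}$. Such a process has smooth paths. For $\delta>0$ put
$$\Gamma(a)=\sup_{t\in R}\frac{|V(t)|+h|V'(t)|}{h^H(1+|t-a|/h)^\delta}.$$
We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**LEMMA 1.** *If $V$ has scale $h$ and $p\ge1$, then $\|\Gamma(a)\|_p\le C_{p,\delta}$ for every $a$, and*
$$\Big\|\sup_{[0,1]}|V^{(i)}|\Big\|_p\le Ch^{H-i}(p+\log h^{-1})^{1/2},\qquad i=0,1,2.$$

*Proof.* We have $\|V^{(i)}(t)\|_q\le Cq^{1/2}h^{H-i}$ for all $i\ge0$ and $q\ge1$. On an interval $I$ of length $h$,
$$\sup_I|V^{(i)}|\le h^{-1}\int_I|V^{(i)}|+\int_I|V^{(i+1)}|,$$
so this supremum obeys the same bound. Now cover $R$, or $[0,1]$, by such intervals, and bound the $q$th power of a maximum by the sum of the $q$th powers. Take $q=\max(p,2/\delta)$ for the first assertion and $q=p+\log h^{-1}$ for the second. ∎

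Let $V_0$ be the part of $X$ with frequencies $|\lambda|\le1$, and $V_j$, $j\ge1$, the part with $2^{j-1}<|\lambda|\le2^j$. These processes are independent, and $V_j$ has scale $2^{-j}$. By Lemma 1, $X=\sum_jV_j$ a.s., uniformly on $[0,1]$.

## 2. Proof of Theorem 1

Fix $m<\infty$ and $T=T_m$. No constant below depends on $m$ or on $f\in R^T$. For a set $A$ of paths, write $P(A)=P\{X\in A\}$ and
$$\nu(A)=n^{-1/2}\sum_{i\le n}[1_A(X_i)-P(A)],$$
so that $n^{1/2}D_{n,m}=\sup_f|\nu(A_f)|$.

Since $w>0$, the vector $(X(t),\,t\in T)$ has a density. Hence $X-f$ a.s. has a unique maximizer $\tau=\tau_f$ in $T$. Put $\pi_f(t)=P\{\tau_f=t\}$. The function $G(f)=EM_f$ is a convolution with a Gaussian density, so it is smooth, and its gradient is $-\pi_f$. For $s\ne t$ define
$$\rho_f(s,t)=-\partial_s\partial_tG(f).$$
This may be regarded as the density of a tie between $s$ and $t$ for the maximum.

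The function $\beta^{-1}\log\sum_te^{\beta y(t)}$ tends uniformly to $\max y$ as $\beta\to\infty$, so the derivatives of its Gaussian convolution converge. With $p_t(y)=e^{\beta y(t)}/\sum_se^{\beta y(s)}$, this yields
$$\rho_f(s,t)=\lim_{\beta\to\infty}\beta\,E\,p_s(X-f)p_t(X-f)\ge0.\tag{2.1}$$
As $G(f+a)=G(f)-a$ for constant $a$, the rows of the Hessian of $G$ sum to zero. The Hessian is therefore the operator
$$(L_fu)(t)=\sum_{s\ne t}\rho_f(s,t)[u(t)-u(s)].$$

Let $\xi$ be centered and jointly Gaussian with $X$, and let $u(t)=E\xi X(t)$. Weighting by $e^{\theta\xi}/Ee^{\theta\xi}$ shifts $X$ by $\theta u$, and so changes $\pi_f$ to $\pi_{f-\theta u}$. Differentiating at $\theta=0$ gives
$$E[\xi;\ \tau_f=t]=(L_fu)(t).\tag{2.2}$$

Call $V$ a *component* of $X$ if $V$ and $X-V$ are independent centered Gaussian processes. Taking $\xi=V(t)$ in (2.2) and summing over $t$, we find
$$EV(\tau)=\sum_{s<t}\rho_f(s,t)\|V(s)-V(t)\|_2^2.\tag{2.3}$$
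Let $V^*$ be a copy of $V$ independent of $(X,V)$, and let $\tau^*$ maximize $X-V+V^*-f$ on $T$. Then $\tau^*$ is independent of $V$. We first estimate its distance from $\tau$.

**LEMMA 2.** *For every component $V$ and $0<\gamma\le1$,*
$$E|\tau-\tau^*|^\gamma\le2\sum_{s<t}\rho_f(s,t)(t-s)^\gamma\|V(s)-V(t)\|_2.$$

*Proof.* Let $Y_\theta=X-V-f+V\cos\theta+V^*\sin\theta$, and let $\dot Y_\theta$ be its derivative in $\theta$. For each $\theta$ these are independent and have the laws of $X-f$ and $V$. Put $g(t)=|t-\tau|^\gamma$, so that $|g(s)-g(t)|\le|s-t|^\gamma$. For each realization,
$$\frac d{d\theta}\sum_tg(t)p_t(Y_\theta)=\beta\sum_{s<t}p_s(Y_\theta)p_t(Y_\theta)[g(t)-g(s)][\dot Y_\theta(t)-\dot Y_\theta(s)].$$
Bound the right side by replacing the two brackets with $(t-s)^\gamma$ and $|\dot Y_\theta(t)-\dot Y_\theta(s)|$. Integrate over $[0,\pi/2]$ and take expectations. As $\beta\to\infty$ the left side tends to $E[g(\tau^*)-g(\tau)]=E|\tau-\tau^*|^\gamma$, and (2.1) applies on the right. ∎

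Suppose for the moment that $H\le1$, and define
$$\Theta=\sup_{0<h\le1}\ h^H\sum_{t-s\ge h}\rho_f(s,t).$$
This is finite because $T$ is finite. Grouping the pairs according to $2^ih\le t-s<2^{i+1}h$, with $i$ ranging over all integers, we obtain for $\gamma<H<\gamma'$
$$\sum_{s<t}\rho_f(s,t)\min\Big\{\Big(\frac{t-s}h\Big)^\gamma,\Big(\frac{t-s}h\Big)^{\gamma'}\Big\}\le C_{\gamma,\gamma'}\,\Theta h^{-H}.\tag{2.4}$$
Consider a component which satisfies
$$\|V(s)-V(t)\|_2\le Ch^H\min(1,|s-t|/h),\tag{2.5}$$
as every component of scale $h$ does. Lemma 2 and (2.4), with $\gamma'=1+\gamma$, give
$$E(|\tau-\tau^*|/h)^\gamma\le C_\gamma\Theta,\qquad0<\gamma<H.\tag{2.6}$$
For a component of scale $h$ we have $\Gamma(\tau)\le\Gamma(\tau^*)(1+|\tau-\tau^*|/h)^\delta$. By independence, Lemma 1 applies to $\Gamma(\tau^*)$. The Cauchy–Schwarz inequality and (2.6) now give
$$E\,\Gamma(\tau)^p\le C_p(1+\Theta)^{1/2},\qquad p\ge1,\quad\delta=H/(4p).\tag{2.7}$$
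The square root in (2.7) allows us to bound $\Theta$ in terms of itself.

**LEMMA 3.** *If $H\le1$, then $\Theta\le C$ for all $m$ and $f$.*

*Proof.* Fix $h\le1$. By (1.3), $w\ge ch^{1+2H}$ on $[-1/h,1/h]$. We may therefore realize $X$ with a component $V$ whose spectral density is $ch^{1+2H}$ on that interval and zero elsewhere. This $V$ has scale $h$. With $x=(t-s)/h$,
$$\|V(s)-V(t)\|_2^2=4ch^{2H}(1-x^{-1}\sin x),$$
and the last factor is bounded away from zero for $x\ge1$. By (2.3) and (2.7),
$$h^{2H}\sum_{t-s\ge h}\rho_f(s,t)\le C\,EV(\tau)\le Ch^HE\,\Gamma(\tau)\le Ch^H(1+\Theta)^{1/2}.$$
Hence $\Theta\le C(1+\Theta)^{1/2}$. Since $\Theta$ is finite, the lemma follows. ∎

From now on we use (2.4), (2.6) and (2.7) with $\Theta$ replaced by a constant. One consequence is that the path is no rougher at $\tau_f$ than at a fixed time. Put
$$R_h(t)=\sup_{0\le s\le1}\,[X(t)-X(s)-h^{H-1}|t-s|].$$

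**LEMMA 4.** *If $H<1$, then $ER_h(\tau_f)\le Ch^H$ for all $f$ and $0<h\le1$.*

*Proof.* Fix $p=2/(1-H)$ and $\delta=H/(4p)$. Let $\Gamma_j$ correspond to the component $V_j$. For $|s-\tau|\le r$,
$$|V_j(s)-V_j(\tau)|\le C\,\Gamma_j(\tau)\,2^{-jH}\min\{2^jr,(2^jr)^\delta\}.$$
Let $\Omega(r)$ be the supremum of $|X(s)-X(\tau)|$ over $s\in[0,1]$ with $|s-\tau|\le r$. Summing over $j$, and using (2.7) and $\delta<H<1$, we get $\|\Omega(r)\|_p\le Cr^H$ for all $r>0$. Now
$$R_h(\tau)\le\Omega(h)+\sum_{i\ge0}[\Omega(2^{i+1}h)-2^ih^H]_+.$$
Since $E(\Omega-y)_+\le y^{1-p}E\Omega^p$, the $i$th term has expectation at most $Ch^H2^{i(1-p+pH)}=Ch^H2^{-i}$. ∎

We can now count brackets. Let $N(\varepsilon)$ be the least number of pairs $B\subset B'$ of measurable sets of paths, with $P(B'\setminus B)\le\varepsilon$, such that each $A_f$ lies between the members of some pair.

**LEMMA 5.** *For $0<\varepsilon\le1$,*
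$$\log N(\varepsilon)\le C\min\{\varepsilon^{-1/H},\ m^{1-H/2}\varepsilon^{-1/2}\}\qquad\text{if }H<1,\tag{2.8}$$
*and, with $\alpha=\min(H,3/2)$,*
$$\log N(\varepsilon)\le C\big[\varepsilon^{-1}(\log(e/\varepsilon))^{1/2}\big]^{1/\alpha}\qquad\text{if }H\ge1.\tag{2.9}$$

*Proof.* We use two classical facts, valid for $0<\delta\le1$. The functions on $[0,1]$ with absolute value and Lipschitz constant at most 1 have a $\delta$-net, in the uniform norm, of size $\exp(C\delta^{-1})$. The convex ones among them have one of size $\exp(C\delta^{-1/2})$. See [3] and [14, §2.7].

Let $H<1$ and $h\le1$, and put $\sigma=h^H$, $\kappa=\sigma/h$. Choose $z=C/\sigma$ so that $\mathcal B=\{x:\max_T|x|\le z\}$ has probability at least $1-\sigma$. If $\min f>z$, then $A_f$ lies between $\mathcal B$ and the whole space. If $\min f<-z$, it lies between $\emptyset$ and the complement of $\mathcal B$. For the remaining $f$, consider
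$$\Lambda f(t)=\min_{s\in T}\,[f(s)+\kappa|t-s|].$$
These functions are $\kappa$-Lipschitz and bounded by $z+\kappa\le C\sigma h^{-2}$, so they have a $\sigma$-net whose size has logarithm at most $C/h$. When $mh<1$ we can instead round their values on $T$ to multiples of $\sigma$ and count successive differences. This gives a $\sigma$-net on $T$ whose size has logarithm at most
$$C\log(e/h)+m\log(3+2/(mh))\le Cm(mh)^{-H/2}.$$

Let $g$ be a member of the net within $\sigma$ of $\Lambda f$. The map $\Lambda$ preserves order, and $\Lambda f\le f$ on $T$. Hence
$$A_{g-\sigma}\subset A_f\subset\{x:\ \Lambda x\le g+\sigma\text{ on }T\}.$$
Also $X-\Lambda X\le R_h$ on $T$. So if $X$ lies in the last set but not in the first, then
$$0<M_{g-\sigma}\le2\sigma+R_h(\tau_{g-\sigma}).$$
By (1.6) and Lemma 4 this has probability at most $C\sigma$. Choosing $C\sigma=\varepsilon$ proves (2.8).

Now let $H\ge1$. For $j\ge1$ put $h=2^{-j}$, $\sigma=Ch^\alpha j^{1/2}$ and $\kappa=\sigma/h^2$. Let $\mathcal U$ consist of the twice continuously differentiable $u$ on $[0,1]$ with $|u|,|u'|,|u''|\le\kappa$. Let $\mathcal G$ be the set of paths at uniform distance less than $\sigma$ from $\mathcal U$. Apply Lemma 1, with $p=j$, to the terms of $\sum_{i\le j}V_i$ and $\sum_{i>j}V_i$. If the constant in $\sigma$ is large, Markov's inequality for the $j$th moment gives
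$$P(\mathcal G^c)\le2\cdot4^{-j}\le\sigma.$$

If $A_f$ misses $\mathcal G$, it lies between $\emptyset$ and $\mathcal G^c$. Otherwise let $\bar f$ be the supremum of those $u\in\mathcal U$ with $u\le f+\sigma$ on $T$. The function $\bar f(t)+\kappa t^2/2$ is convex, with absolute value and Lipschitz constant at most $2\kappa$. So the functions $\bar f$ have a $\sigma$-net of size $\exp(C/h)$. If $g$ is within $\sigma$ of $\bar f$, then
$$A_{g-2\sigma}\subset A_f\subset A_{g+2\sigma}\cup\mathcal G^c.$$
By (1.6), $\log N(C2^{-j\alpha}j^{1/2})\le C2^j$, which implies (2.9). ∎

We turn to the construction for the lower bounds. It requires that part of the law of $\tau_f$ be spread evenly over $T$, and we check this first for $f=0$.

Take a smooth $u$ equal to 1 on $[3/8,5/8]$ and to 0 outside $(1/4,3/4)$. The variable $Z_u$ is unbounded and independent of $X-Z_uu$. So, with some probability $4c_0>0$, the minimum of $X$ on $[3/8,5/8]$ exceeds its maximum on $[0,1]\setminus(1/4,3/4)$. For $m\ge4$ this forces $\tau_0\in(1/4,3/4)$.

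Next we use a stationarity argument of the kind in [12]. Consider the event that $X(t)>X(s)$ for all multiples $s$ of $1/m$ with $0<|s-t|<1/4$. As $t$ runs over the multiples of $1/m$ in $[0,1/4)$, these events are disjoint and equally likely, so each has probability at most $4/m$. Thus $\pi_0(t)\le4/m$ for $t\in T\cap(1/4,3/4)$, and
$$\sum_t\min\{\pi_0(t),4/m\}\ge4c_0,\qquad m\ge4.\tag{2.10}$$

Put $\eta=c_0/16$. Fix a smooth $\varphi$, supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[\eta,1-\eta]$. Given a positive integer $K$, put $h=1/K$ and
$$I_k=((k-1)h,kh],\qquad\varphi_k(t)=h^H\varphi(t/h-k+1),\qquad1\le k\le K.$$
For $b>0$ and $S\subset\{1,\dots,K\}$ define
$$f_S=f+b\sum_{k\in S}\varphi_k.$$
The next lemma shows that the bumps gain an amount proportional to $b^{1/2}$, while their interaction costs only an amount proportional to $b$.

**LEMMA 6.** *Let $H\le1$. There are constants $b_0,c_1\in(0,1)$ with the following property. Suppose that*
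$$\max|f|\le1,\qquad\sum_t|\pi_f(t)-\pi_0(t)|\le c_0,\qquad b\le b_0,\qquad K\le\eta m,\qquad K^{1+H}\le b^2n.$$
*Then, with probability at least $1-2e^{-c_1K}$,*
$$\max_S\,[\nu(A_{f_S})-\nu(A_f)]\ge c_1b^{1/2}K^{(1-H)/2}.$$

*Proof.* Regard $M_f$ and $\tau_f$ as functions of the path, with ties broken in a fixed way, and put
$$E_k=\{0<M_f\le b\varphi_k(\tau_f)\}.$$
These sets are disjoint from one another and from $A_f$, and
$$A_f\subset A_{f_S}\subset A_f\cup\bigcup_{k\in S}E_k.$$
With $\Delta_S=\bigcup_{k\in S}E_k\setminus A_{f_S}$, it follows that
$$\nu(A_{f_S})-\nu(A_f)=\sum_{k\in S}\nu(E_k)-\nu(\Delta_S).\tag{2.11}$$

We first bound the last term. Put $v=f_S-f$ and $R=M_{f+v}-M_f+v(\tau_f)$. Then $R$ is a nonnegative function of $X^\circ$, and $0<M_{f+v}\le R$ on $\Delta_S$. Taylor's formula for $G$ gives
$$ER=\int_0^1(1-\theta)\sum_{s<t}\rho_{f+\theta v}(s,t)[v(s)-v(t)]^2\,d\theta.$$
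Now $|v(s)-v(t)|\le Cbh^H\min(1,|s-t|/h)$. So (2.4), with $\gamma=0$ and $\gamma'=2$, and (1.6) give
$$P(\Delta_S)\le Cb^2h^H.$$
Bernstein's inequality states that $\nu(A)>(2xP(A))^{1/2}+xn^{-1/2}$ has probability at most $e^{-x}$. Take $x=2K$ and sum over the $2^K$ sets $S$. Since $Kn^{-1/2}\le bK^{(1-H)/2}$, we obtain, with probability at least $1-e^{-K}$,
$$\max_S\nu(\Delta_S)\le CbK^{(1-H)/2}.\tag{2.12}$$

Next we show that many $E_k$ are large. Choose a constant $z$ with $P\{1+\max_{[0,1]}|X^\circ|>z\}\le c_0$, and put
$$y_k=P\{\varphi_k(\tau_f)=h^H,\ |M_f^\circ|\le z\}.$$
Since $\eta mh\ge1$, each $I_k$ contains at most $2mh$ points of $T$, and $\varphi_k<h^H$ at no more than $4\eta mh$ of them. In the sum (2.10), replace $\pi_0$ by $\pi_f$, discard the event $|M_f^\circ|>z$, and discard those points. Each of the three steps loses at most $c_0$. Therefore
$$\sum_k\min(y_k,8h)\ge c_0.$$
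It follows that $y_k\ge c_0h/2$ for at least $c_0K/16$ indices $k$, which we call good. The density of $Z$ is bounded below on $[-z-1,z+1]$, so for good $k$
$$P(E_k)\ge cbh^Hy_k\ge cbh^{1+H}.$$

For such $k$ we have $nP(E_k)\ge c/b$, while $P(E_k)\le Cb$ by (1.6). If $b_0$ is small, the Berry–Esseen theorem shows that the event $\nu(E_k)\ge P(E_k)^{1/2}/2$ has probability at least $1/10$. Let $Y$ be the number of good $k$ for which this event occurs. Multinomial counts are negatively associated [6]. In particular, the expectation of a product of nonnegative decreasing functions of distinct counts is at most the product of the expectations. Hence $Ee^{-Y}\le e^{-cK}$. By Markov's inequality, $Y\ge cK$ with probability at least $1-e^{-cK}$, and then
$$\sum_k\nu(E_k)_+\ge cK(bh^{1+H})^{1/2}=cb^{1/2}K^{(1-H)/2}.\tag{2.13}$$

Take $S=\{k:\nu(E_k)>0\}$ in (2.11). The constants in (2.12) and (2.13) do not depend on $b$, so the lemma follows on decreasing $b_0$. ∎

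When $H=1$, a single scale gains only a constant, and we must apply Lemma 6 repeatedly. The following lemma preserves its hypothesis on $\pi_f$.

**LEMMA 7.** *If $H=1$, then for all $f$, $K$, $b$ and $S$,*
$$\sum_t|\pi_{f_S}(t)-\pi_f(t)|\le Cb.$$

*Proof.* Put $\xi_k=\xi(\varphi_k)$. For a unit vector $(a_k)$, let $u=\sum a_k\varphi_k$ and $J_r=\int|\lambda|^r|\hat u|^2d\lambda$. The supports of the $\varphi_k$ are disjoint, so by Plancherel's theorem $J_0,J_2,J_4$ are fixed positive multiples of $h^3,h,h^{-1}$. Hölder's inequality gives
$$J_2^{3/2}J_0^{-1/2}\le J_3\le(J_2J_4)^{1/2},$$
so $c\le J_3\le C$. By (1.3) and (1.5), the covariance matrix $\Sigma$ of $(\xi_k)$ therefore has all its eigenvalues in $[c,C]$. It follows that the component
$$V(t)=E[X(t)\mid\xi_1,\dots,\xi_K]=\sum_{k,l}\varphi_k(t)(\Sigma^{-1})_{kl}\,\xi_l$$
has $\|V(s)-V(t)\|_2^2\le C\sum_k[\varphi_k(s)-\varphi_k(t)]^2$, and so satisfies (2.5). The corresponding $\tau^*$ is independent of $(\xi_k)$.

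Let $k(t)$ be the index with $t\in I_{k(t)}$, and put
$$\Xi(l)=\max_k|\xi_k|(1+|k-l|)^{-1/4}.$$
Summing eighth powers shows that $\|\Xi(l)\|_8\le C$ for each $l$. Also
$$|\xi_{k(\tau)}|\le\Xi(k(\tau^*))\,(2+|\tau-\tau^*|/h)^{1/4}.$$
The Cauchy–Schwarz inequality and (2.6), with $\gamma=1/2$, give $E|\xi_{k(\tau)}|\le C$.

The function $L_f\varphi_k$ has sum zero. It is nonpositive outside $I_k$, because $\varphi_k$ is nonnegative and vanishes there. By (2.2),
$$\sum_k\sum_t|L_f\varphi_k(t)|\le2\sum_kE[\,|\xi_k|;\ \tau\in I_k]=2E|\xi_{k(\tau)}|\le C.$$
This holds for every $f$. Since the derivative of $\pi_f$ in the direction $u$ is $-L_fu$, integration along the segment from $f$ to $f_S$ completes the proof. ∎

*Proof of Theorem 1.* For the upper bounds we use the standard chaining argument with brackets. For $k\ge1$, let $B_k$ be the upper member of a bracket for $A_f$ in a minimal system at level $2^{-k}$, and let $B_0$ be the whole space. For each $l\ge0$,
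$$\nu(A_f)\le n^{1/2}2^{-l}+\sum_{k=1}^l[\nu(B_k)-\nu(B_{k-1})].$$
There are at most $N(2^{-k})^2$ pairs $(B_k,B_{k-1})$, and the symmetric difference of each has probability at most $3\cdot2^{-k}$. Lower members give the corresponding bound for $-\nu(A_f)$. Suppose that $\log(2N(2^{-k}))\le Cq_k$, where $1=q_0\le q_1\le\cdots$. Bernstein's inequality and a union bound then yield
$$a_{n,m}\le2n^{1/2}2^{-l}+C\sum_{k=1}^l\big[(2^{-k}q_k)^{1/2}+n^{-1/2}q_k\big].$$
Let $l$ be the largest integer with $2^lq_l\le n$. The last bound becomes
$$a_{n,m}\le C\sum_{k=1}^{l+1}(2^{-k}q_k)^{1/2}.\tag{2.14}$$

We now insert the estimates of Lemma 5. If $H<1$, the choice $q_k=2^{k/H}$ has $2^l\le n^{H/(1+H)}$ and gives $a_{n,m}\le Cn^{(1-H)/(2+2H)}$. With $q_k=\min(2^{k/H},m^{1-H/2}2^{k/2})$, the terms of (2.14) decrease geometrically on both sides of $2^k=m^H$, which gives $a_{n,m}\le Cm^{(1-H)/2}$.

If $H>1$, take $q_k=[2^k(k+1)^{1/2}]^{1/\alpha}$. The infinite series converges because $\alpha>1$.

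If $H=1$, the same choice has $l\le\log_2n$ and gives $a_{n,m}\le C(\log2n)^{5/4}$. Moreover, cutting each coordinate at its quantiles shows that $N(\varepsilon)\le\lceil m/\varepsilon\rceil^m$. We may therefore also take $q_k=\min\{2^k(k+1)^{1/2},m^2(k+1)\}$. Splitting the sum at $k=4\log_2(2m)$ gives $a_{n,m}\le C(\log2m)^{5/4}$. This proves all the upper bounds.

For the lower bounds, the set $\{x:x(1)\le0\}$ shows that always $a_{n,m}\ge c$. This completes (c), and allows us to assume in (a) and (b) that $\min(m,n)$ is large.

For (a), apply Lemma 6 with $f=0$, $b=b_0$, and $K$ the integer part of $\min\{\eta m,(b_0^2n)^{1/(1+H)}\}$. With probability at least $1/2$,
$$2n^{1/2}D_{n,m}\ge c_1b_0^{1/2}K^{(1-H)/2},$$
which is the required bound.

For (b), fix $b_1\in(0,b_0]$ so small that $Cb_1\le c_0$, where $C$ is the constant of Lemma 7. Fix an integer $Q\ge2$ so large that
$$\sum_{j\ge1}2\cdot4^{Q^{j-1}}e^{-c_1Q^j}\le\tfrac12.\tag{2.15}$$
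Let $J$ be the largest integer with $Q^J\le\eta m$ and $J^2Q^{2J}\le b_1^2n$. Then $J\ge c\log\min(m,n)$. Put $b=b_1/J$ and $\mathcal F_0=\{0\}$. For $1\le j\le J$, let $\mathcal F_j$ consist of all functions $f_S$ formed from $f\in\mathcal F_{j-1}$ with $K=Q^j$.

These families are not random, and $\mathcal F_{j-1}$ has at most $4^{Q^{j-1}}$ members. Every member satisfies $\max|f|\le Jb\le1$ and, by Lemma 7,
$$\sum_t|\pi_f(t)-\pi_0(t)|\le CJb\le c_0.$$
By (2.15), with probability at least $1/2$ the conclusion of Lemma 6 holds, with $K=Q^j$, for all $j\le J$ and all $f\in\mathcal F_{j-1}$ at once. On this event we can start from $f_0=0$ and choose successively $f_j\in\mathcal F_j$ with
$$\nu(A_{f_j})-\nu(A_{f_{j-1}})\ge c_1b^{1/2}.$$
Adding these inequalities gives $2n^{1/2}D_{n,m}\ge c_1Jb^{1/2}=c_1(b_1J)^{1/2}$. This proves the lower bound in (b), and with it the theorem. ∎
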